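# Waiting-Time Budgets for Adaptive Attitude Control of Foldable Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptively controlled foldable quadrotor can be kept stable by postponing a change of configuration until its tracking errors are small. A flight plan, however, must allot time for these waits in advance. In this article, we ask which allotments suffice for the geometric controller with log-determinant inertia adaptation. We consider two configurations and assume that folding does not increase the inertia about any axis, that the state is continuous at switches, and that only unfolding can be postponed. We first construct a deterministic feedback rule which, given a bound on the initial errors, preserves asymptotic tracking. It meets any budget that independent exponential waits, with mean above an explicit threshold, would meet with positive probability. We then prove a converse that applies to all scheduling rules. As the cross gain $c$ of the adaptation law tends to zero, the two thresholds meet at $\tau_*=\|H_1-H_2\|/(2k_\Omega)$, where $H_1,H_2$ are the inertias and $k_\Omega$ is the rate gain. In this limit, the critical deadline for the $n$th unfolding is $\tau_*\log n$, while the critical average wait is $\tau_*$. For non-proportional inertias, the logarithmic order is optimal for every $c$ satisfying an explicit gain condition.

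## I. Introduction

Foldable quadrotors retract their arms to pass through narrow openings and extend them afterwards [1]. Patnaik and Zhang [2] modeled such a vehicle as a switched system. Their controller combines the geometric adaptive law of [3] with the physically consistent estimator of [4], and keeps one inertia estimate per configuration. Their Proposition 8 permits a switch once the tracking errors have contracted by a prescribed factor, and their planner reserves the time that this takes. No bound on that time is derived.

Other work constrains the spacing of the switches or changes the controller. For switched linear plants, Sang and Tao [5] obtained boundedness under a dwell time, and Yuan, De Schutter and Baldi [6] obtained asymptotic tracking by building a time-varying Lyapunov matrix into the adaptive law. No dwell time is needed when a common Lyapunov function is available, as in [7]. For aerial manipulators with switched inertia, Yadav et al. [8] proved ultimate boundedness under an average dwell time, using leakage. These are sufficient conditions. They do not say how much freedom over the switching instants a given adaptive controller needs.

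We therefore ask: *which promises about the waiting times can a scheduler keep without losing asymptotic tracking?* To the best of our knowledge, this question has not been studied.

The answer comes from reading the closed loop as a betting game. The reference trajectory can convert estimation error into rate error. Holding a rate error costs dissipation, but it increases the Lyapunov function if the vehicle unfolds at that moment. For small $c$, this bet is nearly fair when the unfolding time is exponential with mean $\tau_*$. Probability thus decides the question, although the system contains no randomness.

The correspondence between null events and winning betting strategies is due to Ville [9]; see also [10]. Our scheduler follows the derandomization idea of Miyabe and Takemura [11], and keeps a running energy account as in time-domain passivity control [12]. The contribution here is to identify the adaptive loop with such a game. The main step is to realize the required bets by references with bounded rate and acceleration.

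Section II defines budgets, and Section III recalls the controller. Section IV gives the scheduler and states the converse, which is proved in Section V. Section VI derives the deadline and average-wait laws, and Section VII concludes.

## II. Problem Statement

Let $\sigma=1$ denote the extended configuration and $\sigma=2$ the folded one. We use the disturbance-free model of [2],

$$\dot R=R[\Omega]_\times,\qquad H_\sigma\dot\Omega+\Omega\times H_\sigma\Omega=u, \tag{1}$$

in which $(R,\Omega)\in\mathsf{SO}(3)\times\mathbb R^3$ is continuous at switches. A symmetric matrix $H$ is *physically consistent* if $\Sigma(H)=\frac12\operatorname{tr}(H)I-H$ is positive definite.

**Assumption 1.** The inertias are physically consistent, $H_1\succeq H_2$, and the operator norm $\delta=\|H_1-H_2\|$ is positive.

A *mission* consists of a reference $\dot R_d=R_d[\Omega_d]_\times$, with $\Omega_d$ bounded and Lipschitz, and of alternating commands to fold and unfold. Each command is issued after the previous one has been executed, and only finitely many occur in bounded time.

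A fold is dictated by an obstacle and is executed at once. The $n$th unfolding is requested at time $a_n$ and executed at $a_n+\tau_n$. A *scheduler* chooses the wait $\tau_n\ge0$. The mission may react to the switches that have already occurred.

**Definition 2.** A *budget* is a nonempty set $\mathcal S\subset[0,\infty)^{\mathbb N}$ of permitted wait sequences that is compact in the product topology and is preserved by shortening waits. It *tolerates* a nonnegative random variable $W$ if, for some $n_0\ge0$,

$$\mathbb P\{(0,\dots,0,W_{n_0+1},W_{n_0+2},\dots)\in\mathcal S\}>0,$$

where the $W_n$ are independent copies of $W$.

Examples are individual deadlines $\tau_n\le T_n$, limits on cumulative waiting, and their intersections. Throughout, $\xi$ denotes an exponential random variable with mean one.

## III. Error Definitions

Let $G$ be a positive diagonal matrix, and put $Q=R_d^TR$, $w=Q^T\Omega_d$ and $\alpha=\dot w$. The errors are

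$$\begin{aligned}\Phi&=\tfrac12\operatorname{tr}[G(I-Q)],& e_R&=\tfrac12(GQ-Q^TG)^\vee,\\ e_\Omega&=\Omega-w,& e_A&=e_\Omega+ce_R.\end{aligned} \tag{2}$$

From [3], $\Phi\ge0$, $\dot\Phi=e_R\cdot e_\Omega$ and $|\dot e_R|\le\operatorname{tr}(G)|e_\Omega|/\sqrt2$.

Write $x\odot y=\frac12(xy^T+yx^T)$ and $\psi(H)=-\gamma^{-1}\log\det\Sigma(H)$. With positive gains $k_R,k_\Omega,c,\gamma$, the adaptive controller of [2] has the matrix form

$$u=-k_Re_R-k_\Omega e_\Omega+\hat H_\sigma\alpha+\Omega\times\hat H_\sigma\Omega, \tag{3}$$

$$\tfrac{d}{dt}\nabla\psi(\hat H_\sigma)=-e_A\odot\alpha-(e_A\times\Omega)\odot\Omega. \tag{4}$$

The sign in (4) is the one that cancels the estimation error in the Lyapunov derivative. The estimates start in the domain of $\psi$, and the inactive estimate is frozen. All results below also hold for $\psi(H)=-\gamma^{-1}\log\det H$.

Let $D_p=\hat H_p-H_p$, and let

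$$d_p=\psi(H_p)-\psi(\hat H_p)+\langle\nabla\psi(\hat H_p),D_p\rangle$$

be the Bregman divergence. It is positive unless $D_p=0$, and its sublevel sets are compact in the domain of $\psi$. Equations (1)–(4) give

$$\begin{gathered}H_\sigma\dot e_\Omega+k_\Omega e_\Omega+k_Re_R=F,\qquad \dot d_\sigma=-e_A\cdot F,\\ F=D_\sigma\alpha+\Omega\times D_\sigma\Omega.\end{gathered} \tag{5}$$

Consider the Lyapunov candidate and the measured dissipation

$$\begin{aligned}V&=\tfrac12e_A^TH_\sigma e_A+(k_R+ck_\Omega)\Phi+d_1+d_2,\\ q&=k_\Omega|e_\Omega|^2+ck_R|e_R|^2.\end{aligned} \tag{6}$$

Put $b=1/k_\Omega+c/k_R$ and $\zeta=cb\|H_1\|\operatorname{tr}(G)/\sqrt2$. Both $|e_A|^2$ and $|e_\Omega|^2$ are at most $bq$. Hence, between switches,

$$\dot V=-q+c\,e_A^TH_\sigma\dot e_R,\qquad |\dot V+q|\le\zeta q. \tag{7}$$

An unfolding increases $V$ by $\frac12e_A^T(H_1-H_2)e_A\le\frac12\delta bq$. A fold decreases $V$ by the same quadratic form.

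**Assumption 3.** The gains satisfy $\zeta<1$.

This holds for all small $c$. Assumptions 1 and 3 are in force from now on. Define

$$\tau_*=\frac{\delta}{2k_\Omega},\qquad \theta_+=\frac{\delta b}{2(1-\zeta)}=\tau_*(1+O(c)).$$

## IV. Scheduler Design and Stability Analysis

### A. Case with a sufficient budget

Suppose that $\mathcal S$ tolerates $\theta\xi$ for some $\theta>\theta_+$, and that a bound $\bar V\ge V(0)$ is known. Set $\nu=\delta b/(2\theta)<1-\zeta$. The scheduler maintains the account

$$B(t)=\bar V-\nu\int_0^tq+\nu\theta\sum_{a_n+\tau_n\le t}q(a_n+\tau_n). \tag{8}$$

Given the earlier waits and independent copies $\xi_j$ of $\xi$, define

$$\begin{aligned}g_n(r)&=\mathbb P\{(\tau_1,\dots,\tau_{n-1},r,\theta\xi_{n+1},\theta\xi_{n+2},\dots)\in\mathcal S\},\\ m_n(r)&=\mathbb E\,g_n(r+\theta\xi).\end{aligned}$$

With $n_0$ as in Definition 2, the first $n_0$ requests are served at once. The scheduler then fixes any $K>B/m_{n_0+1}(0)$, using the current value of $B$. For $n>n_0$, it unfolds at the first $r\ge0$ for which

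$$\nu\theta\,q(a_n+r)\le K\,[g_n(r)-m_n(r)]. \tag{9}$$

**Proposition 4.** *Suppose that $\mathcal S$ tolerates $\theta\xi$ for some $\theta>\theta_+$. For every mission and every initial state with $V(0)\le\bar V$, rule (9) produces waits in $\mathcal S$. The estimates stay in a compact subset of the domain of $\psi$, the torque is bounded, and $e_R,e_\Omega\to0$.*

*Proof.* By (7) and the bounds on the jumps,

$$0\le V(t)+(1-\zeta-\nu)\int_0^tq\le B(t).$$

Since $\mathcal S$ is compact, $g_n$ is upper semicontinuous and vanishes for large $r$. The function $m_n$ is Lipschitz, with $\theta m_n'=m_n-g_n$ almost everywhere. In particular, (9) is a closed condition on $r$.

Let $m(t)=m_n(t-a_n)$ during the $n$th wait. From the unfolding until the next request, let $m(t)=g_n(\tau_n)=m_{n+1}(0)$. The quantity $Z=Km-B$ is positive when $K$ is chosen, and it never decreases:

- Between waits, $m$ is constant and $B$ is nonincreasing.
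- During a wait, (9) fails, so $\dot Z=\nu q-K(g_n-m_n)/\theta>0$ almost everywhere.
- At the unfolding, $Z$ changes by $K(g_n-m_n)-\nu\theta q\ge0$.

Thus $m>0$ and $B<K$ at all later times. Since $m_n$ vanishes for large $r$, every wait ends. Since $g_n(\tau_n)>0$, every initial segment of the wait sequence extends to an element of $\mathcal S$. As $\mathcal S$ is closed, the whole sequence belongs to it.

Finally, $V$ is bounded and $q$ is integrable. The estimates, $\Omega$ and $\alpha=Q^T\dot\Omega_d-e_\Omega\times w$ are therefore bounded, and so is $u$. By (5), $q$ is Lipschitz, and Barbalat's lemma gives $q\to0$. ∎

**Remark 5.** For deadlines $\tau_n\le T_n$, rule (9) is explicit:

$$\nu\theta\,q(a_n+r)\le K\,e^{-(T_n-r)/\theta}\prod_{j>n}\bigl(1-e^{-T_j/\theta}\bigr).$$

The error tolerance widens exponentially as the deadline approaches. Upper bounds on $\delta$ and $\|H_1\|$ can replace their true values in the design, with the corresponding $\zeta$ and $\theta_+$.

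### B. Case with an insufficient budget

We call a state with $Q=I$ and $e_\Omega=w=0$ *hover*. With $\alpha=0$, hover persists through any switch, whatever the estimates are.

**Proposition 6.** *Let $W=(\theta\xi-\varepsilon)^+$, and consider either of the following settings.*

*(i) The numbers $\theta\in(0,\tau_*)$ and $\varepsilon>0$ are arbitrary, and $c\le c_0$, where $c_0>0$ depends only on $\theta,\varepsilon,H_p,G,k_R,k_\Omega$.*

*(ii) The inertias are not proportional, $c$ is any gain satisfying Assumption 3, and $\varepsilon=\theta$, where $\theta>0$ is sufficiently small depending only on $c,H_p,G,k_R,k_\Omega$.*

*Suppose that $\mathcal S$ does not tolerate $W$. Let the vehicle start in hover with any estimates $\hat H_1(0)\ne H_1$ and $\hat H_2(0)\ne H_2$, and let $M,\bar\Omega>0$. Let each command be issued a time $L$ after the previous switch, with $L$ any sufficiently large number.*

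*Then there is a causally generated reference, with $|\Omega_d|\le\bar\Omega$ and $\dot\Omega_d$ bounded, such that every wait sequence in $\mathcal S$ gives*

$$\limsup_{t\to\infty}|e_\Omega(t)|\ge M.$$

The conclusion covers every rule that meets the budget, including randomized rules and rules that know the true inertias. Against a deterministic rule, the reference is a fixed function of time.

## V. Budget-Aware Reference Trajectory

We treat $\alpha$ as an input to (4)–(5), together with $\dot w=\alpha$ and $\dot Q=Q[e_\Omega]_\times$. Every solution is realized by the reference $\Omega_d=Qw$, which satisfies $|\dot\Omega_d|\le|\alpha|+|e_\Omega||w|$. For a function of time, write

$$\|\vartheta\|=\int\bigl(|\vartheta|+|\dot\vartheta|+|\ddot\vartheta|\bigr)\,dt.$$

### A. Elementary maneuvers

The first lemma shows that a small attitude error can be prescribed freely over an interval of any length.

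**Lemma 7.** *Fix $\eta>0$ and compact sets $\mathcal K_p$ of estimates with $D_p$ invertible. There are $\varrho_0,\ell,C'>0$ with the following property.*

*Suppose that $[t_0,t_1]$ contains at most one switch, that no switch occurs in $(t_1,t_1+\ell]$, and that the estimates used start in $\mathcal K_p$. Let $\vartheta:[t_0,t_1]\to\mathbb R^3$ have a Lipschitz derivative and satisfy $\vartheta=\dot\vartheta=0$ at $t_1$. Suppose that $Q=\exp[\vartheta]_\times$ matches the initial attitude and rate errors, and that $\varrho=|w(t_0)|+\|\vartheta\|\le\varrho_0$.*

*Then a causal input realizes $Q=\exp[\vartheta]_\times$ on $[t_0,t_1]$ and reaches hover at $t_1+\ell$. Throughout,*

$$|w|\le C'\varrho,\qquad|\alpha|\le C'(\varrho+\sup|\ddot\vartheta|),\qquad\|\hat H_p-\hat H_p(t_0)\|\le C'\varrho^2.$$

*Between $t_1$ and $t_1+\ell$, the active $d_p$ has a net decrease of at most $\eta\varrho^2$. For maneuvers $\vartheta=y\vartheta_0$ starting from hover, the final state is continuous in $y$.*

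*Proof.* The prescribed $Q$ determines $F$ through the first equation in (5). Use

$$\alpha=D_\sigma^{-1}(F-\Omega\times D_\sigma\Omega). \tag{10}$$

Put $h=|\vartheta|+|\dot\vartheta|+|\ddot\vartheta|$ and $D=D_\sigma$. Suppose for the moment that $|w|\le1$ and that the estimates stay in fixed small neighborhoods of $\mathcal K_p$. Then

$$|F|\le C'h,\qquad |e_A|+|e_\Omega|\le C'\min(h,\varrho),$$

$$|\alpha|\le C'(h+|w|^2),\qquad \|\dot D\|\le C'|e_A|(h+|w|^2).$$

In the identity

$$\tfrac d{dt}(Dw)=\dot Dw+F-\Omega\times De_\Omega-\Omega\times Dw,$$

the last term is orthogonal to $Dw$. Hence $\frac d{dt}|Dw|\le C'h$. The switch changes $|Dw|$ by a bounded factor, so $|w|\le C'\varrho$. It follows that $\int\|\dot D\|\le C'\varrho^2$. For small $\varrho_0$, a first-exit argument justifies the supposition.

It remains to remove $w_1=w(t_1)$. Let $\chi$ be a smooth probability density supported in $(0,1)$, and apply (10) to $\vartheta=z\ell^{-1}\chi((t-t_1)/\ell)$ with $z\in\mathbb R^3$ and $\ell\ge1$. The final value of $w$ is smooth in $w_1$, $z$ and the estimate. Linearizing (5) shows that it equals

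$$w_1+\tfrac12k_RD^{-1}(\operatorname{tr}(G)I-G)z+O_\ell(|w_1|^2+|z|^2).$$

For small $\varrho_0$, the implicit function theorem makes this zero with $|z|\le C'|w_1|$, where $C'$ does not depend on $\ell$. By (7), this stage lowers $d_p$ by at most $C'|z|^2/\ell$. Choose $\ell$ large and then $\varrho_0$ small. Continuity follows from the construction. ∎

The second lemma resets an estimate at an arbitrarily small cost in $d_p$.

**Lemma 8.** *Fix the configuration $p$, a level $E>0$, and a target estimate with $d_p=E$ and $D_p$ invertible. From any hover state with $d_p=E$, one can reach a hover state whose estimate lies in a prescribed neighborhood of the target. The maneuver satisfies $|w|\le\bar\Omega$ and passes through a state with $e_\Omega^TH_pe_\Omega\ge E$. Its duration and input are bounded uniformly over the starting states.*

The proof is a Lie bracket computation and is given in the Appendix.

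The third lemma constructs an error profile whose payoff follows a given function of the wait $r$, without knowing $r$ in advance.

**Lemma 9.** *Fix $0<\theta<\tau$ and $\varepsilon>0$. There are $\lambda,\beta,C,\ell_0>0$ with the following property. Let $g:[0,\infty)\to[0,1]$ be nonincreasing, and put $\bar g=\mathbb E\,g((\theta\xi-\varepsilon)^+)$. For each $r\ge0$ there are a number $Y(r)\in[0,1]$ and a function $\phi_r$, supported in $[-1,r+\ell_0]$ and with Lipschitz derivative, such that*

$$\tau\dot\phi_r(r)^2-\int\dot\phi_r^2\ \ge\ \lambda\,(g(r)-\bar g)+2\beta Y(r), \tag{11}$$

$$\|\phi_r\|^2\le CY(r),\qquad|\ddot\phi_r|\le C,\qquad Y(r)\ge g(r)-\bar g. \tag{12}$$

*Moreover, $\phi_r=\phi_{r'}$ up to time $\min(r,r')$.*

*Proof.* Extend $g$ by $g(0)$ to negative arguments. Let $\tilde g$ be its convolution with a fixed smooth probability density supported in $[\varepsilon/2,\varepsilon]$. Then $\tilde g$ is nonincreasing, is constant on $(-\infty,\varepsilon/2]$, and satisfies $g(t)\le\tilde g(t)\le g(t-\varepsilon)$. Define

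$$m(t)=\mathbb E\,\tilde g(t+\theta\xi),\qquad Y=g(0)-m,\qquad f=Y',\qquad J(t)=\int_0^tf.$$

We have $m(0)\le\bar g$ and $\theta f=\tilde g-m$. These give the last inequality in (12), as well as

$$0\le\theta f\le Y,\qquad \theta f'=f+\tilde g'\le f,\qquad \theta f(r)-J(r)\ge g(r)-\bar g.$$

The function $f$ is nondecreasing on $[0,\varepsilon/2]$, so $f(0)\le f(r)+2J(r)/\varepsilon$ for all $r\ge0$. Thus $Y=\theta f(0)+J\le C(f+J)$ on $[0,\infty)$. Fix $\lambda\in(1,\tau/\theta)$. For some $\beta>0$,

$$\begin{aligned}\tau f-J&=\lambda(\theta f-J)+(\tau-\lambda\theta)f+(\lambda-1)J\\&\ge\lambda(g-\bar g)+3\beta Y.\end{aligned} \tag{13}$$

We now approximate the rate $\sqrt f$ while keeping the angle under control. For $\kappa\in(0,1)$, let $z=(\sqrt f-\kappa\sqrt Y)^+$ on $[0,r]$. Extend $z$ linearly to zero on $[-\kappa,0]$ and $[r,r+\kappa]$, and by zero elsewhere.

At points of $(0,r)$ where $z>0$, we have $\sqrt f\le Y'/(\kappa\sqrt Y)$ and $z'\le\sqrt f/(2\theta)$. The total variation of $z$ is twice its positive variation. Hence, with $C$ independent of $\kappa$,

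$$\sup z\le C\sqrt{Y(r)},\qquad\int(z+|z'|)\le\frac C\kappa\sqrt{Y(r)},\qquad\int z^2\le J(r)+C\kappa Y(r).$$

Set $\Lambda=\kappa^{-4}$ and

$$\phi_r(t)=\int_0^\Lambda(1-s/\Lambda)\,z(t-s)\,ds.$$

Then $z-\dot\phi_r$ is the moving average of $z$ over a window of length $\Lambda$. Its supremum and its $L^2$ norm are at most $C\kappa\sqrt{Y(r)}$. Therefore

$$\dot\phi_r(r)^2\ge f(r)-C\kappa Y(r),\qquad\int\dot\phi_r^2\le J(r)+C\kappa Y(r).$$

Fixing $\kappa$ small, we obtain (11) from (13), and also the bound on $\|\phi_r\|$.

The functions $f$ and $Y$ are nonnegative on $\mathbb R$, with second derivatives bounded independently of $g$. The elementary inequality $f'^2\le2f\sup|f''|$, and its analogue for $Y$, show that $\sqrt f$ and $\sqrt Y$ are uniformly Lipschitz. This bounds $\ddot\phi_r$. The support and causality statements follow from the construction. ∎

### B. Proof of Proposition 6

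Put $\mu=1$ in setting (i), and $\mu=\max_{v\ne0}v^TH_2v/v^TH_1v\le1$ in setting (ii). We track $U=\mu d_1+d_2$, and write $\Delta$ for a change from hover to hover.

Choose levels

$$0<E_0<\min_pd_p(0),\qquad E_1>\max\{d_1(0),d_2(0),M^2\|H_1\|\}.$$

Let $H_p^E$ be the multiple $\rho H_p$, with $\rho>1$, at which $d_p=E$. Let $\mathcal K_p$ be a compact neighborhood of the arc $\{H_p^E:E_0\le E\le E_1\}$ on which $D_p$ is invertible. We apply Lemma 7 with these sets and a small $\eta\le1$.

Constants denoted by $C$, $k_1$, $k_2$ or $O(\cdot)$ depend only on $H_p,G,k_R,k_\Omega$ and on the following: $\theta,\varepsilon$ in setting (i), where we take $c\le1$, and $c$ in setting (ii), where we take $\theta\le1$. Constants $C'$ may also depend on $c,\theta,\gamma,\eta,\mathcal K_p$ and the fixed profiles below. An amplitude $x>0$ is chosen last.

*Step 1: a bet on one unfolding.* Let $g:[0,\infty)\to[0,1]$ be nonincreasing, and place the request at time zero. We construct a causal maneuver such that, for every wait $r$, there is $Y\in[0,1]$ with $Y\ge g(r)-\mathbb Eg(W)$ and

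$$\begin{gathered}\Delta U\ge k_1x^2\bigl[\lambda(g(r)-\mathbb Eg(W))+\beta Y\bigr],\\ -Cx^2Y\le\Delta d_2\le0,\qquad\|\Delta\hat H_p\|\le C'x^2Y.\end{gathered} \tag{14}$$

In setting (i), use Lemma 9 with $\tau=\tau_*$. Let $v$ be a unit eigenvector of $H_1-H_2$ with eigenvalue $\delta$, and prescribe $\vartheta=x\phi_rv$. Then $e_\Omega=x\dot\phi_rv$. Since $U=V$ in hover, (7) and the jump formula give

$$\Delta U=k_\Omega x^2\Bigl[\tau_*\dot\phi_r(r)^2-\int\dot\phi_r^2\Bigr]+O\bigl((c+\eta)x^2Y\bigr).$$

For small $c$ and $\eta$, the first line of (14) follows with $k_1=k_\Omega$.

In setting (ii), there is a unit vector $v$ with $\delta'=v^T(\mu H_1-H_2)v>0$. Apply Lemma 9, with parameters $(\tau,\theta,\varepsilon)$ replaced by $(2,1,1)$, to the function $g(\theta\,\cdot)$. Prescribe $\vartheta(t)=x\theta\,\phi_{r/\theta}(t/\theta)v$. From (5),

$$\tfrac d{dt}\bigl(d_\sigma+\tfrac12e_\Omega^TH_\sigma e_\Omega\bigr)=-c\,e_R^TH_\sigma\dot e_\Omega-e_A\cdot(k_\Omega e_\Omega+k_Re_R). \tag{15}$$

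Along the prescribed profile, the right side has $L^1$ norm $O(\theta x^2Y)$. Integrating on each side of the switch gives

$$\Delta U=\tfrac12\delta'x^2\dot\phi_{r/\theta}(r/\theta)^2+O\bigl((\theta+\eta)x^2Y\bigr).$$

For small $\theta$ and $\eta$, the first line of (14) follows with $k_1=\delta'/4$.

In both settings, $\|\vartheta\|^2\le Cx^2Y$. Thus (5) bounds $|\Delta d_2|$, and Lemma 7 bounds $\Delta\hat H_p$. Finally, $\Delta d_2\le0$ because the maneuver starts in hover and $V$ does not increase before the unfolding.

*Step 2: a transfer at one fold.* Bets deplete $d_2$, so it must be replenished. The time of a fold is known in advance; call it zero. We claim that for each small $\eta'>0$ there is a fixed profile $\vartheta_0$ such that $\vartheta=y\vartheta_0$, for small $y$, gives

$$\Delta d_2\ge k_2y^2,\qquad\Delta U\ge-\eta'y^2. \tag{16}$$

Here $k_2>0$ is independent of $\eta'$, while $\eta$, and $c$ in setting (i), must be small in terms of $\eta'$.

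In setting (i), take $\vartheta_0=\chi(t/\ell_1)v$, where $\chi$ is a smooth even bump with $\chi(0)=1$. At the fold, $e_\Omega=0$ and $\Phi\ge y^2/C$. The total loss in $V$, including the jump, is at most

$$\bigl(C/\ell_1+Cc\ell_1+\eta\|\vartheta_0\|^2\bigr)y^2.$$

After the fold $d_1$ is frozen, so $\Delta d_2$ is at least the value of $k_R\Phi$ at the fold minus this loss. Choose $\ell_1$ large, and then $c$ and $\eta$ small.

In setting (ii), take $\vartheta_0=\ell_1\chi(t/\ell_1)v_0$, where $\chi$ is smooth and compactly supported, $\chi'(0)=1$, and the unit vector $v_0$ attains $\mu$. By (15),

$$\Delta d_1=-\tfrac12y^2v_0^TH_1v_0,\qquad\Delta d_2=\tfrac12y^2v_0^TH_2v_0,$$

up to errors $O((\ell_1+\eta)y^2)$. The leading terms cancel in $\Delta U$. Choose $\ell_1$ and $\eta$ small.

*Step 3: a round with a guaranteed gain.* Suppose that $j$ unfoldings have occurred and that the estimates are within $x^2$ of their arcs. For $j\le n\le N$, put

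$$P_n=\mathbb P\{(\tau_1,\dots,\tau_n,W_{n+1},\dots,W_N,0,0,\dots)\in\mathcal S\}.$$

Because $\mathcal S$ is closed and preserved by shortening, $P_j$ decreases, as $N\to\infty$, to

$$\mathbb P\{(\tau_1,\dots,\tau_j,W_{j+1},\dots)\in\mathcal S\}.$$

This limit is zero, since $\mathcal S$ does not tolerate $W$. Fix $N>j$ with $P_j\le\min\{1/2,\beta/(4\lambda)\}$.

At request $n>j$, apply Step 1 with $g(r)$ equal to the value of $P_n$ when $\tau_n=r$. Then $\mathbb Eg(W)=P_{n-1}$, so the resulting number $Y_n$ is at least $P_n-P_{n-1}$. The intervening folds take place in hover.

If the waits belong to $\mathcal S$, then $P_N=1$. Hence the sum of the $Y_n$ reaches $1/2$ by request $N$. Stop betting as soon as it does; the sum is then at most $3/2$. Adding the inequalities (14) gives

$$\Delta U\ge k_1x^2(\beta/2-\lambda P_j)\ge4\Gamma,\qquad\Gamma:=k_1\beta x^2/16,$$

together with $-Cx^2\le\Delta d_2\le0$ and $\|\Delta\hat H_p\|\le C'x^2$. These bounds do not depend on $N$. For small $x$, the estimates therefore remain in $\mathcal K_p$ throughout.

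At the next fold, apply Step 2. By continuity, some $y$ with $y^2\le Cx^2$ makes the total change in $d_2$ over the round exactly $\Gamma$. We fix $\eta'$ so that $\eta'Cx^2\le2\Gamma$. This choice is independent of $x$, $\gamma$, the budget and the sets $\mathcal K_p$, so $c_0$ has the stated dependence. The total change in $U$ is now at least $2\Gamma$. Thus **both $d_1$ and $d_2$ have increased by at least $\Gamma$**, and each estimate has moved by at most $C'x^2$.

*Step 4: repetition.* In a fixed configuration, an error bump of amplitude $y$ lowers $d_p$ by at least $y^2/C'$, by (7). By continuity, an excess of at most $C'x^2$ over a level $E$ can be removed exactly. Lemma 8 then brings the estimate within $x^2$ of $H_p^E$, with $|d_p-E|\le\Gamma/2$. Call this a *reset to level $E$*.

Initially, use Lemma 8 to bring each estimate near its arc. Then lower both to level $E_0$ by finitely many resets, with level decrements between $\Gamma/2$ and $\Gamma$.

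After a round that began at level $E$, reset both estimates to level $\min(E+\Gamma/2,E_1)$. This is possible by Step 3. The switches between resets take place in hover. After finitely many rounds the level equals $E_1$, and it stays there. Every later reset passes through a state with $e_\Omega^TH_pe_\Omega\ge E_1$, and hence with $|e_\Omega|\ge M$.

Only finitely many levels occur. Lemmas 7–9 therefore bound $\alpha$ and $e_\Omega$ uniformly, and give $|w|\le\bar\Omega$ for small $x$. They also bound the time spent maneuvering between a switch and the next command. Any $L$ above this bound will do, with the remaining time spent in hover. ∎

## VI. Results and Discussion

For $A>0$ and $T\ge0$, consider the budgets

$$\begin{aligned}\mathcal S_{\log}&=\{\tau:\ \tau_n\le T+A\log n\ \text{ for all }n\},\\ \mathcal S_{\rm av}&=\{\tau:\ \tau_1+\dots+\tau_n\le T+An\ \text{ for all }n\}.\end{aligned}$$

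**Proposition 10.** *Under Assumptions 1 and 3, the following statements hold for every $T\ge0$.*

1. *If $A>\theta_+$ and a bound on $V(0)$ is known, one scheduler meets both budgets and ensures asymptotic tracking for every mission. This covers any $A>\tau_*$ when $c$ is small enough.*
2. *If $A<\tau_*$ and $c$ is small enough, independently of $T$, the conclusion of Proposition 6 holds for each of the two budgets.*
3. *If the inertias are not proportional, then for every $c$ there is $A_0>0$, independent of $T$, such that the conclusion of Proposition 6 holds for each budget whenever $A<A_0$.*

*Proof.* For the first statement, take $\theta\in(\theta_+,A)$. By the Borel–Cantelli lemma and the strong law of large numbers, the sequence $(\theta\xi_n)$ almost surely satisfies both constraints for all large $n$. For some $n_0$, it therefore satisfies them for all $n>n_0$ with positive probability. Replacing the first $n_0$ terms by zero shows that $\mathcal S_{\log}\cap\mathcal S_{\rm av}$ tolerates $\theta\xi$. Apply Proposition 4.

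For the second statement, choose $\theta<\tau_*$ and $\varepsilon>0$ with $A<\mathbb EW=\theta e^{-\varepsilon/\theta}$. For the third, take $A_0=\mathbb EW$ in setting (ii). In both cases, the strong law shows that $\mathcal S_{\rm av}$ does not tolerate $W$. Since $A<\theta$,

$$\sum_n\mathbb P\{W>T+A\log n\}=e^{-(T+\varepsilon)/\theta}\sum_nn^{-A/\theta}=\infty,$$

so $\mathcal S_{\log}$ does not tolerate $W$ either. Apply Proposition 6. ∎

**Remark 11.** The vehicle simulated in [2] has $k_\Omega=0.0296$ and

$$H_1-H_2=10^{-4}\begin{bmatrix}9&-5&5\\-5&120&0\\5&0&128\end{bmatrix}\ \mathrm{kg\,m^2}.$$

This matrix is positive definite, the inertias are not proportional, and $\tau_*\approx0.22$ s. For small $c$, an allowance slightly above $0.22$ s per unfolding suffices if unused time can be carried forward. A fixed allowance that cannot be carried forward does not suffice, however large it is. This is consistent with the state-dependent test in [2, Proposition 8], which promises no deadline.

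**Remark 12.** The converse is a worst-case statement. Its reference depends on the true inertias, and its acceleration, though bounded, may be large. Torque saturation is not modeled. We make no claim for other adaptive controllers, for schedulers that may also postpone folds, or for models in which $\Omega$ jumps at a switch. At a fixed $c>0$, the exact critical constant remains open.

## VII. Conclusion

In this article, we related the waiting-time budgets of an adaptive foldable quadrotor to the probability that independent exponential waits would meet them. For two ordered inertias, with a continuous state and folds executed on command, we obtained an explicit scheduler and a converse valid for all schedulers. In the limit of small cross gain, the critical average wait is $\|H_1-H_2\|/(2k_\Omega)$, and the critical deadline for the $n$th unfolding is this constant times $\log n$. Future work includes the trade-off that arises when both switches may be postponed, and the effect of a prescribed limit on the reference acceleration.

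## Appendix: Proof of Lemma 8

Symbols introduced here are local to the Appendix, and the index $p$ is dropped. We use two classical facts.

- The pointwise rank of a Lie algebra of analytic vector fields is constant along the flow of each of its members [13].
- On a connected manifold, a driftless system with unrestricted inputs whose Lie algebra has full rank everywhere can join any two points by piecewise constant inputs. This is the Chow–Rashevskii theorem [14].

### A. The fast system

Put $z=e_\Omega$, $\Pi=-\nabla\psi(\hat H)$ and $T=H^{-1}D$. Let $\mathcal N=(\nabla^2\psi(\hat H))^{-1}$, a positive definite operator on symmetric matrices. Then $\dot D=-\mathcal N[\dot\Pi]$. As a function of $\Pi$, the divergence $d$ is strictly convex with gradient $-D$.

Start from $Q=I$ and apply $\alpha(t)=\epsilon^{-1}a(t/\epsilon)$. In the time $t/\epsilon$, the closed loop depends smoothly on $\epsilon$. At $\epsilon=0$ we have $Q\equiv I$, and $(z,\Pi,w)$ follows the vector field

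$$X_a=(Ta,\ z\odot a,\ a).$$

These fields preserve $\frac12z^THz+d$. They are therefore tangent to

$$\mathcal M=\{\tfrac12z^THz+d=E\}\times\mathbb R^3,$$

the product of an analytic 8-sphere with $\mathbb R^3$. We show that their Lie algebra has rank 11 everywhere on $\mathcal M$.

### B. Brackets

With the convention $[X,X']=\partial_XX'-\partial_{X'}X$,

$$[X_a,X_b]=\bigl(H^{-1}(\mathcal N[z\odot b]a-\mathcal N[z\odot a]b),\ \ Ta\odot b-Tb\odot a,\ \ 0\bigr). \tag{17}$$

Since $\psi$ is rotation invariant, we may use orthonormal principal axes $v_i$ of $H$, with moments $h_i$. Write $X_i=X_{v_i}$. The rank does not depend on $w$, which we suppress when describing subsets. Let $\mathcal D$ be the analytic 2-sphere on which $z=0$, $d=E$ and $D=\operatorname{diag}(D_1,D_2,D_3)$. Put $t_i=D_i/h_i$.

On $\mathcal D$, the operator $\mathcal N$ preserves diagonal matrices. For $\{i,j,k\}=\{1,2,3\}$, define $\mu_k>0$ and $\nu_k$ by

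$$\mathcal N[v_i\odot v_j]=2\mu_k\,v_i\odot v_j,\qquad\nu_k=2\mu_k-\bigl(\mathcal N[v_iv_i^T]\bigr)_{jj}.$$

For the physically consistent potential, $\mathcal N[S]=\gamma(\hat\Sigma S^\sharp\hat\Sigma)^\sharp$, where $S^\sharp=\operatorname{tr}(S)I-S$ and $\hat\Sigma=\Sigma(\hat H)$. Writing $\hat\Sigma=\operatorname{diag}(s_1,s_2,s_3)$ gives

$$2\mu_k=\gamma s_is_j,\qquad\nu_k=\gamma(s_is_j-s_k^2).$$

For the alternative potential, $\mathcal N[S]=\gamma\hat HS\hat H$ and $\nu_k=2\mu_k>0$.

Let $Z_{ij}=[X_i,[X_i,X_j]]$. Differentiating (17) gives, on $\mathcal D$,

$$\begin{aligned}[X_i,X_j]&=\bigl(0,\ (t_i-t_j)\,v_i\odot v_j,\ 0\bigr),\\ Z_{ij}&=\bigl(h_j^{-1}(t_i\nu_k-t_j\mu_k)v_j,\ 0,\ 0\bigr),\\ [X_j,Z_{ij}]&=\Bigl(0,\ \frac{\nu_k}{h_ih_j}\bigl(D_jv_iv_i^T-D_iv_jv_j^T\bigr),\ 0\Bigr).\end{aligned} \tag{18}$$

For the last line, the $z$-component of $Z_{ij}$ is even in $z$. Its $\Pi$-component is linear in $z$, with value $\nu_kh_i^{-1}v_iv_i^T-\mu_kh_j^{-1}v_jv_j^T$ at $z=v_j$.

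The fields in the last line of (18) are tangent to $\mathcal D$. They span its tangent plane outside an exceptional set $\mathcal F$, which is empty for the alternative potential. For the physically consistent potential, two of the $\nu_k$ vanish only when $\hat H$ is a multiple of $I$. Thus $\mathcal F$ consists of such isotropic points and of points with $\nu_k=D_k=0$ for some $k$.

The set $\mathcal F$ is finite. Indeed, it lies on the isotropic ray and on the three arcs $s_i+s_j=h_k$, $s_k=\sqrt{s_is_j}$. On each of these curves, $d$ is analytic and tends to infinity at both ends.

For each $j$, the sphere $\mathcal D$ contains a point where $D$ is a nonzero multiple of $v_jv_j^T$. Hence none of the analytic functions $t_i-t_j$ and $t_i\nu_k-t_j\mu_k$ vanishes identically on $\mathcal D$, and all are nonzero at some point of $\mathcal D\setminus\mathcal F$. At that point, the $X_i$ and the three lines of (18) supply $3+3+3+2=11$ independent directions.

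### C. Full rank

Suppose that the set $\mathcal B$ where the rank is below 11 is nonempty. With $w$ suppressed, it is compact. It is also invariant under the flows of the $X_a$ and of all their brackets.

First minimize $\frac12z^THz$ on $\mathcal B$. Its derivative along $X_a$ is $z^TDa$, so $Dz=0$ at a minimizer. Take $a$ equal to the value of $z$ there. The second derivative along $X_a$ is then $-\langle zz^T,\mathcal N[zz^T]\rangle$, which is negative unless $z=0$. Thus $\mathcal B$ meets $\{z=0\}$.

Next maximize $\operatorname{tr}(\operatorname{diag}(1,2,3)H\Pi)$ on $\mathcal B\cap\{z=0\}$. By (17), the field $[X_i,X_j]$ is tangent to $\{z=0\}$, and the derivative of this function along it is $(j-i)D_{ij}$. So $D$ is diagonal at a maximizer, and $\mathcal B$ meets $\mathcal D$.

If this point is isotropic, choose $i$ with $D_i\ne0$. The flow of $X_i$ changes only $z_i$ and $\Pi_{ii}$, and runs around a strictly convex closed curve. It reaches a second point of $\mathcal D$, at which only $\Pi_{ii}$ has changed, so that point is not isotropic.

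At a non-isotropic point of $\mathcal D$, at least two of the $\nu_k$ are nonzero and $D\ne0$. Some field in the last line of (18) is therefore nonzero, and its flow leaves the finite set $\mathcal F$. Thus $\mathcal B$ meets $\mathcal D\setminus\mathcal F$. This surface is connected and those fields span its tangent planes, so $\mathcal B$ contains all of it. This contradicts the point of rank 11 found above.

### D. Completion of the maneuver

Apply the Chow–Rashevskii theorem on $\mathcal M\cap\{|w|<\bar\Omega\}$. It gives a piecewise constant input that leads from the initial hover state to a point with $D=0$, where $z^THz=2E$, and then to the target with $z=w=0$.

For small $\epsilon$, the true closed loop follows this path as closely as desired. It therefore passes through a state with $e_\Omega^THe_\Omega\ge E$, and ends arbitrarily near hover at the target estimate. Lemma 7, with a cubic $\vartheta$ on a unit interval, completes the return to hover while changing the estimate arbitrarily little.

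The same fast input works for all nearby starting estimates. Since $\{d=E\}$ is compact, finitely many such inputs suffice, which gives the uniform bounds. ∎
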